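# ON THE FAILURE OF THE LAW OF LARGE NUMBERS FOR THE PERCEPTRON ERROR-CORRECTION PROCEDURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The perceptron error-correction procedure stays bounded on every finite set of vectors. We prove that its time averages nevertheless need not converge. Under independent uniform sampling, they diverge almost surely for a set of six vectors in the plane, from a residual set of starting points, and for a set of seven vectors in three-space, from the origin. These sets have specially chosen irrational coordinates. For rational data the averages converge, but even in the plane they can stay near a wrong value for a time doubly exponential in the number of digits. Under cyclic or greedy selection, with unrestricted dimension and coordinates in $\mathbb Q(\sqrt2)$, their convergence is undecidable.

**1. Introduction.** Let $F$ be a finite list of vectors in Euclidean space $E_d$. The error-correction procedure seeks a vector $w$ with $w\cdot\phi>0$ for every $\phi\in F$. Starting from $A_1$, it examines a vector $\psi_t\in F$ at time $t$ and sets

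$$(1)\qquad A_{t+1}=A_t+\psi_t\ \text{ if } A_t\cdot\psi_t\le 0,\qquad A_{t+1}=A_t\ \text{ otherwise.}$$

Under the *random rule* the $\psi_t$ are independent and uniformly distributed on $F$. Under the *cyclic rule* they run through the list repeatedly. Under the *greedy rule* $\psi_t$ is the first member of the list that minimizes $A_t\cdot\phi$.

If the inequalities have no solution, the corrections never stop. Block and Levin [2], following Efron [11] and Minsky and Papert [16], proved that the $A_t$ remain bounded. The customary way to extract an answer from this bounded motion is to average it [10], [12]:

$$(2)\qquad \bar A_T=(A_1+\cdots+A_T)/T.$$

We ask whether $\bar A_T$ converges.

**2. Rational case.** If $F$ has rational coordinates, boundedness leaves only finitely many possible values of $A_t$. This remark of Minsky and Papert appears in [2, §6]. Hence the process is eventually periodic under the cyclic and greedy rules, and is a finite Markov chain under the random rule. In each case $\bar A_T$ converges, almost surely in the last.

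**3. Irrational case.** For real data, later work has made the bound effective [1], [7], [14], and has used it to control the average of the *corrections* [13]. These results do not decide the convergence of (2). One might expect convergence at least under the random rule, since constant-step stochastic gradient descent is ergodic for smooth, strongly convex problems [8].

The purpose of this paper is to show that convergence can fail under all three rules. The main result concerns the random rule (Theorem 1). Its proof also shows that the convergence in §2 can be doubly exponentially slow (Theorem 2). For the other two rules, a single quadratic irrational turns the finite automaton of §2 into a universal computer (Theorem 3).

The closest predecessors of Theorem 1 concern random walks along the orbit of a torus rotation. Sinai [18] and Conze and Guivarc'h [6] proved uniqueness theorems for the stationary measure. Chevallier [5] showed that uniqueness can fail in higher dimensions, and erratic behavior at Liouville frequencies is studied in [9]. The device of approximating two frequencies alternately goes back to Yoccoz [19]. Our potential is an elementary substitute for the theory of walks on a strip [3].

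In the earlier constructions one is free to prescribe the transition probabilities. Here they are dictated by (1), and we have no formula for the potential. Its sign will be obtained from an order-preserving property of the procedure.

**4. The fundamental lemma.** In §§4 and 5 the rule is the random one. For $\theta=(\alpha,\beta)$ in the square $\Theta=(\frac12,1)^2$ put

$$F(\theta)=\{\pm e_1,\pm e_2,\pm\theta\},\qquad \Gamma=\mathbb Z^2+\mathbb Z\theta .$$

Fix $z\in E_2$. A lattice point $s=(n,i,j)\in\mathbb Z^3$ has *level* $n$ and *position*

$$A(s)=z+n\theta-(i,j)=(x,y).$$

The procedure on $z+\Gamma$ lifts to a Markov chain on $\mathbb Z^3$, which we call *the system* $z$. The draws $\theta,-e_1,-e_2$ raise $n,i,j$ respectively, and the opposite draws lower them. A draw $\phi$ takes effect when it is *open*, that is, when $A(s)\cdot\phi\le0$.

We also admit the systems $z^{\pm}$, obtained by adding $\pm(\delta,\delta)$ to $z$ with $\delta$ positive and infinitesimal. They differ from $z$ only in that ties $A(s)\cdot\phi=0$ are broken. The conventions below, and Lemma 2, apply to them verbatim.

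DEFINITION. A system is *pinned* if it has a stationary probability distribution and, from every starting lattice point, $\bar A_T$ converges almost surely to the mean position under that distribution.

LEMMA 1. *There is a dense set of $\theta\in\Theta$ with the following properties. The numbers $1,\alpha,\beta$ are rationally independent. For every $z\in\mathbb Z[\frac12]\times\mathbb Z[\frac13]$, the systems $z$ and $z^+$ are pinned. For at least one such $z$, the stationary mean of $z^+$ has nonzero first coordinate.*

The proof is given at the end of this section. We begin with three facts valid for all $\theta\in\Theta$.

(i) Let $\mu=\max(\alpha,\beta)$ and

$$K=\{(x,y):|x|\le9,\ |y|\le9,\ |\beta x-\alpha y|\le10\mu\}\supset[-1,1]^2 .$$

*For $\rho\ge1$ the process cannot leave $\rho K$.* By symmetry it suffices to check the draws $e_1,e_2,\theta$. If $x\le0$, adding $e_1$ increases $x$ to at most $1$, and increases $\beta x-\alpha y$ to at most $\beta+9\rho\alpha$. The draw $e_2$ is similar. If $\alpha x+\beta y\le0$, then $(\alpha^2+\beta^2)\max(x,y)\le10\rho\mu^2$, so $\max(x,y)\le8\rho$; and adding $\theta$ does not change $\beta x-\alpha y$. We call a lattice point a *state* if its position is in $K$.

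(ii) Let $c_n$ be the state of level $n$ with position in $[-1,0)^2$. Let $U$ be the word consisting of ten draws each of $e_1,-e_1,e_2,-e_2$, in that order. It carries every lattice point of level $n$ with $|x|,|y|<10$ to $c_n$, without changing the level. From $c_n$, the word $(\theta,U)$ leads to $c_{n+1}$, and the word $(e_1,e_2,-\theta,U)$ leads to $c_{n-1}$. A longer word does the work of $U$ on $\rho K$, so from any start the process almost surely visits some $c_n$.

(iii) Order $\mathbb Z^3$ coordinatewise. Let $s\le s'$ agree in one coordinate. If the draw raising that coordinate is open at $s$, it is open at $s'$. If the draw lowering it is open at $s'$, it is open at $s$. Both statements follow from $\alpha,\beta>0$. Hence *common draws preserve the relation* $s\le s'$. This remains true if the upper process belongs to another system in which, at each lattice point, more raising draws and fewer lowering draws are open. Note also that two states satisfy $s\le s'$ whenever $n'\ge n+40$.

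For $l\le r$, let $a(l,r)$ be the probability of going from $c_l$ to level $r$ before level $l-1$. Let $b(l,r)$ be the probability of going from $c_r$ to level $l$ before level $r+1$. Define the *potential*

$$V(l,r)=\log\frac{b(l,r)}{a(l,r)} .$$

LEMMA 2. *There is an absolute constant $C$ such that:*

(a) *$|V(l,r)-V(l,k)-V(k,r)|\le C$ for $l\le k\le r$, and $|V(l,r)|\le C(r-l)$.*

(b) *$|V_{-z}(-r,-l)+V_z(l,r)|\le C$.*

(c) *Starting from $c_0$, the expected number of visits to level $n$ before the first return to $c_0$ is at most $Ce^{-V(0,n)}$ if $n\ge0$, and at most $Ce^{V(n,0)}$ if $n\le0$.*

PROOF. Write $\asymp$ for equality up to absolute constant factors. Let $h(s)$ be the probability of going from $s$ to level $r$ before level $l-1$. We claim that

$$(3)\qquad h(s)\asymp h(c_k)\quad\text{for every state } s \text{ of level } k,\ \ l\le k\le r .$$

The word $U$ gives the lower bound. If $k+40\le r$, then $h(s)\le h(c_{k+40})$ by (iii), and $h(c_{k+40})\le Ch(c_k)$ by (ii). Otherwise (ii) bounds $h(c_k)$ away from zero.

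Next, for $k<r$, let $u$ be the probability of going from $c_k$ to level $r$ without returning to $c_k$. Let $u'\le u$ be the probability of doing so while also staying at levels $\ge k$. Then

$$(4)\qquad u\asymp u'\asymp a(k,r).$$

Indeed, from $c_k$ the process falls below level $k$ before returning with probability at least $6^{-3}$. Renewal at $c_k$ therefore gives $a(k,r)\le6^3u'$. On the other hand, because of $U$, the expected number of visits to level $k$ before a return to $c_k$ is bounded. Decomposing at the last visit to level $k$ and using (3), we get $u\le Ca(k,r)$.

Both (3) and (4) have downward counterparts, with the same proofs. Also (ii) gives $a(k,r+1)\asymp a(k,r)$ and $b(l-1,k)\asymp b(l,k)$.

Now let $l<k<r$. Stop at the first arrival at level $k$, apply (3), and then use renewal at $c_k$ with (4). This yields

$$a(l,r)\asymp \frac{a(l,k)\,a(k,r)}{a(k,r)+b(l,k)},\qquad b(l,r)\asymp \frac{b(k,r)\,b(l,k)}{a(k,r)+b(l,k)} .$$

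Division gives the first part of (a). The second follows because $V(l,l+1)$ is bounded.

The map $s\mapsto-s$ carries the system $z$ to the system $-z$. By (3) it interchanges $a$ and $b$ up to constant factors, which proves (b).

For (c), let $n>0$. By (4), level $n$ is reached before a return to $c_0$ with probability at most $Ca(0,n)$. The expected number of visits to that level is bounded both before the first visit to $c_n$ and during each excursion from $c_n$. Each such excursion hits $c_0$ with probability at least $b(0,n)/C$, by (4) and (ii). The total is thus at most $Ca(0,n)/b(0,n)$. Negative $n$ are treated in the same way, and the case $n=0$ was noted above. This proves Lemma 2.

DEFINITION. We call $\theta\in\Theta$ *admissible* if $\alpha=p/q$ and $\beta=p'/q'$ in lowest terms, where $q>20$ is a power of $2$ and $q'>20$ is a power of $3$.

Admissible points are dense in $\Theta$. For such a point, $\Gamma$ is the lattice $\Lambda=q^{-1}\mathbb Z\times q'^{-1}\mathbb Z$. Every system then has the period $(Q,Q\alpha,Q\beta)$, where $Q=qq'$. By Lemma 2(a) the sequence $V(0,kQ)$ is additive up to a bounded error, so it is within a bounded distance of a linear sequence. Hence there is a number $D(z)$ such that, uniformly in $z$,

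$$(5)\qquad V(l,r)=D(z)(r-l)+O(Q).$$

The function $D$ is bounded and $\Lambda$-periodic, and it is odd by Lemma 2(b).

By a *wall* we mean a $\Lambda$-translate of one of the segments $\{A\in[-10,10]^2:A\cdot\phi=0\}$. It is vertical, horizontal or oblique according as $\phi=e_1$, $e_2$ or $\theta$. Off the walls $D$ is locally constant, since a small change of $z$ alters no test at any state.

Let $Y$ be the discrete set of $y$ for which $(0,y)$ lies on a horizontal or oblique wall, and put

$$g(y)=\lim_{\delta\downarrow0}D(-\delta,y),\qquad y\notin Y .$$

This function has period $\omega=1/q'$ and is constant on each component of $\mathbb R\setminus Y$.

LEMMA 3. *For admissible $\theta$ the mean value $\kappa$ of $g$ is positive, and*

$$\int_0^t g(-y)\,dy\ge\kappa t\qquad(t\ge0).$$

PROOF. Let $z$ increase coordinatewise within the cell $(0,1/q)\times(0,\omega)$. The tests for $\pm e_1,\pm e_2$ do not change, and so neither do the $c_n$. The products $\theta\cdot A(s)$ increase. By (iii), $a$ decreases and $b$ increases. Thus $D$ is nondecreasing in the cell.

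It follows that $g(-y)$ is nonincreasing on $(0,\omega)$, which gives the integral inequality. It also follows that

$$g(y)+g(-y)=D(\tfrac1q-0,\,y)-D(0+,\,y)\ge0 .$$

The point $z_*=(0,\omega/2)$ is on no oblique wall. For suppose that $(k/2q,\,k'/2q')\in[-10,10]^2$ is orthogonal to $\theta$, with $k,k'$ integers. Then $pq'^2k+p'q^2k'=0$, so $q^2$ divides $k$. Since $|k|\le20q<q^2$, we get $k=k'=0$; but $0\notin z_*+\Lambda$. Therefore $g$ is constant near $\pm\omega/2$, and it suffices to prove $g(\omega/2)>0$.

Consider first the system $z_*$. Modulo the period, its states form a finite Markov chain. By (ii) there is a single closed class, and it is aperiodic because some draws are closed. The expected increment of the level therefore converges geometrically to a constant independent of the start. This constant is zero by symmetry, since $-z_*\in z_*+\Lambda$. Writing $n_t$ for the level at time $t$, we may thus define

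$$H(s)=\lim_{t\to\infty}\mathbb E_s\,n_t .$$

The function $H$ is harmonic, $H-n$ is periodic, and $H$ is nondecreasing by (iii).

Suppose that $s\le s'$ and $H(s)=H(s')$. Under common draws the difference of the two values of $H$ is a nonnegative martingale, so equality persists after every word. If the levels were $n<n'$, then (ii) would give $H(c_{n+k})=H(c_{n'+k})$ for all $k\ge0$. This is impossible, since $H(c_k)\to\infty$. Hence no word can give $s$ and $s'$ different levels.

Now take $s_0=(0,0,0)$ and $s_1=(0,1,0)$, whose positions are $(0,\omega/2)$ and $(-1,\omega/2)$. The draw $\theta$ is closed at $s_0$ and open at $s_1$. Consequently

$$H(s_0)<H(s_1).$$

Pass to the system $z_*-(\delta,0)$ with $\delta>0$ small. The only change is that the raising draw $-e_1$ is now closed at the states that had $x=0$. Thus $H$ becomes a supermartingale, with a fixed negative drift at $s_0$ and at its translates by the period. These points are visited with positive frequency, by (ii) and because $e_2$ leads from $c_0$ to $s_0$ in the new system. So $n_t\to-\infty$ almost surely.

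It follows that $a(0,r)\to0$. Moreover $b(0,r)$ stays bounded away from zero. Indeed the process may first descend $L$ levels, and for large fixed $L$ it then has probability at least $\frac12$ of never rising by more than $L$. Hence $V(0,r)\to\infty$, and (5) gives $g(\omega/2)>0$. This proves Lemma 3.

When $\theta$ is slightly perturbed, successive levels sweep slowly across the walls.

LEMMA 4. *Let $\theta$ be admissible, let $\varepsilon>0$ be sufficiently small, and let $\theta'=\theta-(\varepsilon',\varepsilon)$ with $0\le\varepsilon'\le\varepsilon$. Let $z=(x_0-\xi,y_0)$, where $qx_0\in\mathbb Z$, $\xi\ge0$ and $\xi+\varepsilon'>0$. If $r\ge0$ and $\xi+r\varepsilon'\le\varepsilon$, then the systems $z,z^\pm$ with parameter $\theta'$ satisfy*

$$\Big|V(0,r)-\int_0^r g(y_0-\varepsilon t)\,dt\Big|\le C_\theta(1+\varepsilon r).$$

*Here $g$ belongs to $\theta$, and $C_\theta$ depends only on $\theta$.*

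PROOF. Call a level $n\in[1,r]$ *regular* if $y_0-\varepsilon n$ is farther than $50\varepsilon$ from $Y$. Along a block of consecutive regular levels, $y_0-\varepsilon n$ stays in one component $J$ of $\mathbb R\setminus Y$. Compare the given system with a reference system having parameter $\theta$ and initial vector $(x_0-\delta,\bar y)$, where $\bar y\in J$ and $\delta>0$ is small.

Let $s$ be a state of the reference system whose level $n$ is in the block. Let $B(y)$ be the position of $s$ for the parameter $\theta$ and initial vector $(x_0,y)$. For $y\in J$ we have $B(y)\in[-10,10]^2$. So neither the second coordinate of $B(y)$ nor $\theta\cdot B(y)$ vanishes on $J$. In particular $B=B(y_0-\varepsilon n)$ satisfies $|\theta\cdot B|>25\varepsilon$.

The position of $s$ in the given system is $A'=B-(\xi+n\varepsilon',0)$, and $|\theta'\cdot A'-\theta\cdot B|\le21\varepsilon$. In both systems, the first coordinate is the same multiple of $1/q$ minus a positive number less than $1/q$. Thus the same draws are open at $s$ in both.

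On the block, therefore, the potential is that of the reference system, and is given by (5) with slope $g(\bar y)$. The number of blocks and the number of irregular levels are both at most $C_\theta(1+\varepsilon r)$. Lemma 2(a) completes the proof.

Lemmas 3 and 4 also hold, with the same proofs, when the two coordinates are interchanged. The next two propositions produce a nonzero mean.

PROPOSITION 1. *Every nonempty open subset of $\Theta$ contains an admissible $\theta_1$ for which there are $\gamma,C_1>0$ with the following property. If $\theta=\theta_1-(\varepsilon,\varepsilon')$, where $0<\varepsilon'\le\varepsilon$ and $\varepsilon$ is sufficiently small, and if the second coordinate of $z$ is an integer, then the systems $z,z^\pm$ satisfy*

$$(6)\qquad V(0,r)\ge\gamma r-C_1,\qquad -V(-r,0)\ge\gamma r-C_1\qquad(0\le r\le\varepsilon/\varepsilon').$$

PROOF. We use the interchanged forms of the lemmas. Take an admissible $\theta_0$ in the given set, and let $\kappa_0>0$ be its mean value from Lemma 3. Put $\theta_1=\theta_0-\varepsilon_0e_1$, with $\varepsilon_0$ a small power of $\frac12$.

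Apply Lemma 4 at $\theta_0$ with $\varepsilon'=0$, divide by $r$, and let $r\to\infty$. The function $D$ belonging to $\theta_1$ is found to satisfy

$$D(x,-\xi)\ge\kappa_0-C_{\theta_0}\varepsilon_0\ge\kappa_0/2$$

for *every* $x$ and all $0<\xi\le\varepsilon_0$. Lemma 4, applied now at $\theta_1$, gives the first inequality of (6) with $\gamma=\kappa_0/4$. The second follows from the first, applied to $-z$, and Lemma 2(b). This proves Proposition 1.

Fix such a $\theta_1$. Consider a sequence of runs starting at $c_0$, with lengths $T\to\infty$ and parameters $\theta_1-(\varepsilon,\varepsilon')$, where $0<\varepsilon'\le\varepsilon\to0$. Call the sequence *confined* if the expected fraction of time spent at levels $|n|>L$ tends to zero as $L\to\infty$, uniformly along the sequence.

At most $T$ excursions from $c_0$ begin in $T$ steps. So the bounds of Lemma 2(c) also bound the expected fraction of time spent at level $n$. In the setting of (6), it follows that a sequence is confined whenever

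$$(7)\qquad \varepsilon/\varepsilon'\to\infty\quad\text{and}\quad T\le\exp(\gamma\varepsilon/2\varepsilon').$$

Indeed, put $N=\lfloor\varepsilon/\varepsilon'\rfloor$. The levels $L<|n|\le N$ contribute $O(e^{-\gamma L})$, and the probability of reaching $\pm N$ is $O(Te^{-\gamma N})$, which tends to zero.

PROPOSITION 2. *Fix one of the two types of system, $z$ or $z^+$. There are a point $z_0=(x,-1)$ with $x\in\mathbb Z[\frac12]\cap(-1,0)$, and a vector $m_0$ with nonzero first coordinate, such that $\bar A_T\to m_0$ in probability along every confined sequence of runs from $z_0$.*

PROOF. Choose an open interval $J\subset(-1,0)$ such that $J\times\{-1\}$ meets no vertical or oblique wall of $\theta_1$. Let $z=(x,-1)$ with $x\in J$, so that $c_0=(0,0,0)$. Write $B(s)=z+n\theta_1-(i,j)$.

At a fixed $s$ with $B(s)\in[-9,9]^2$, the tests stabilize as $\varepsilon\to0$. Those for $\pm e_1$ and $\pm\theta$ are decided strictly by $B(s)$. Those for $\pm e_2$ are decided by the second coordinate of $B(s)$ if it is nonzero, otherwise by the sign of $-n$, and for $n=0$ by the type of the system. Call the limiting transition probabilities $P$. They do not change when $x$ moves within $J$.

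Let $\nu$ be the empirical distribution of the lattice points visited in a run. For each fixed $s$, the difference $\nu(s)-(\nu P)(s)$ is eventually an average of $T$ bounded martingale differences, up to $O(1/T)$. It therefore tends to zero in probability. Confinement gives tightness. Hence every subsequential limit of $\nu$ is almost surely a stationary probability distribution for $P$, carried by points with $B(s)\in[-9,9]^2$.

By (ii), $c_0$ is accessible from all these points. So there is just one such distribution $\pi$, and it is carried by the points accessible from $c_0$. It exists because sequences satisfying (7) exist, and it is the same for all $x\in J$. Thus, in probability,

$$\bar A_T\to z+\sum_s\pi(s)\,\big(n\theta_1-(i,j)\big).$$

The sum does not depend on $x$. The first coordinate of the limit therefore vanishes for at most one $x\in J$, and any other dyadic $x\in J$ will do. This proves Proposition 2.

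PROOF OF LEMMA 1. Starting from $\theta_1$, define admissible points successively. For odd $k$ let $\theta_{k+1}=\theta_k-\varepsilon_ke_1$, with $\varepsilon_k$ a power of $\frac12$. For even $k$ let $\theta_{k+1}=\theta_k-\varepsilon_ke_2$, with $\varepsilon_k$ a power of $\frac13$. Let $\Lambda_k$ and $Q_k$ belong to $\theta_k$. Let $\kappa_k$ be the mean value of Lemma 3 for the direction of the $k$th step, and put $N_k=\varepsilon_k^{-1/2}$.

Choose $\varepsilon_k$ so small that the points remain in a compact subset of the prescribed open set, that Lemma 4 applies at $\theta_k$ for $\varepsilon\le2\varepsilon_k$, and that

$$\varepsilon_kQ_k\le1/k,\qquad \varepsilon_k\le\varepsilon_{k-1}^2/4,\qquad \kappa_kr-C_{\theta_k}(1+2\varepsilon_kr)\ge\sqrt r\quad(r\ge N_k).$$

Let $\theta=\lim\theta_k$. The lattices $\Lambda_k$ increase to $\mathbb Z[\frac12]\times\mathbb Z[\frac13]$.

Suppose that $v\cdot\theta$ is an integer for some $v\in\mathbb Z^2$. Since $Q_k\,v\cdot\theta_k$ is an integer and $\varepsilon_kQ_k\to0$, we have $v\cdot\theta_k=v\cdot\theta$ for all large $k$. Taking differences gives $v=0$. Thus $1,\alpha,\beta$ are rationally independent.

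The component $\varepsilon$ of $\theta_k-\theta$ in the direction of the $k$th step lies in $[\varepsilon_k,2\varepsilon_k]$. The other component $\varepsilon'$ lies in $[\varepsilon_{k+1},2\varepsilon_{k+1}]$. Hence $N_{k+1}\le\varepsilon/\varepsilon'$. For $z\in\Lambda_k$, Lemmas 3 and 4 give $V(0,r)\ge\sqrt r$ on the range $N_k\le r\le N_{k+1}$. Since $z$ also belongs to all later lattices, and $-z$ does too, we obtain

$$(8)\qquad V(0,r)\ge\sqrt r,\qquad -V(-r,0)\ge\sqrt r-C\qquad(r\ge N_k).$$

This holds for both $z$ and $z^+$. By Lemma 2(c) the mean return time to $c_0$ is finite. By (ii) and the ergodic theorem for Markov chains, both systems are pinned.

Finally, take $z_0$ and $m_0$ from Proposition 2 for the type $z^+$, and let $\varepsilon_1\to0$. Eventually $z_0\in\Lambda_2$. Then (6) applies for $r\le N_2$ and (8) applies for $r\ge N_2$, with constants independent of $\varepsilon_1$. So every sequence of runs with $T\to\infty$ is confined. Choose $T$ so large that $\bar A_T$ is within $\varepsilon_1$ of the stationary mean with probability at least $1-\varepsilon_1$. Proposition 2 shows that this mean tends to $m_0$. Its first coordinate is therefore nonzero when $\varepsilon_1$ is small enough, and Lemma 1 is proved.

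**5. Divergence Theorem.** The main result now follows by a category argument.

THEOREM 1. *For a dense set of $\theta\in\Theta$, the six vectors $F(\theta)$ generate a dense subgroup of $E_2$, and under the random rule the following hold.*

(a) *The procedure has infinitely many mutually singular stationary probability distributions.*

(b) *There are a vector $m$ with nonzero first coordinate and a dense $G_\delta$ set $G\subset E_2$ such that, for every $A_1\in G$, both $m$ and $-m$ are almost surely limit points of $\bar A_T$.*

(c) *There is a $w\in E_2$ such that, for the seven vectors $(w,7)$ and $(\phi,0)$, $\phi\in F(\theta)$, in $E_3$, the averages from $A_1=0$ almost surely have both $(m,7)$ and $(-m,7)$ as limit points.*

In (b) and (c), the averaged vector thus changes its classification of the training vector $e_1$ infinitely often.

PROOF. Take $\theta$ from Lemma 1. Then $\Gamma$ is dense by Kronecker's theorem. Rational points that are distinct modulo $\mathbb Z^2$ lie in different cosets of $\Gamma$, and (a) follows.

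For (b), let $z^+$ be a pinned system whose mean $m$ has nonzero first coordinate. Let $O_k$ be the interior of the set of $A_1$ for which

$$(9)\qquad \Pr\{\|\bar A_T-m\|<1/k\}>1-1/k\quad\text{for some } T>k .$$

Given $B\in z+\Gamma$, the process $z^+$ started at $B$ satisfies (9) for a large $T$, with room to spare. Its first $T$ steps involve only finitely many possible tests. For every sufficiently small real $\delta>0$, these are decided strictly, and in the same way, for all $A_1$ near $B+(\delta,\delta)$. So $B$ is in the closure of $O_k$, and $O_k$ is dense.

If $A_1$ belongs to every $O_k$, a subsequence of $\bar A_T$ tends to $m$ in probability, and a further subsequence does so almost surely. By symmetry the sets $-O_k$ do the same for $-m$.

Let $G$ be the intersection of all $\Gamma$-translates of the sets $O_k$, the sets $-O_k$, and the complements of the three lines $\phi^\perp$. Baire's theorem gives (b). The set $G$ is $\Gamma$-invariant, and exactly three draws are open at each of its points.

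For (c), take $w\in G\cap[-1,1]^2$. Until $(w,7)$ is added, the planar part of the process stays in $K\cap\Gamma$. By (ii) it can reach, in boundedly many steps, each corner of a unit square containing the origin. At one of these corners $(w,7)$ is open. So this vector is almost surely added at some time.

From then on the planar part lies in $2K\cap(w+\Gamma)\subset G$, and the product with $(w,7)$ is at least $49-36>0$. We therefore have the process of (b), with some additional idle draws.

On $G$ the waiting times between corrections are independent, identically distributed geometric variables, independent of the sequence of positions. The positions are bounded. By the strong law, averaging over draws gives the same limit points as averaging over corrections. Hence the idle draws have no effect, and the theorem is proved.

The same mechanism affects rational data.

THEOREM 2. *There are a rational point $z_0$, a vector $m_0\ne0$, and a sequence of rational $\theta$ converging in $\Theta$, with least common denominators $Q\to\infty$, for which the random procedure on $F(\theta)$ started at $z_0$ behaves as follows. For each $\theta$, $\bar A_T\to0$ almost surely. But if $Q\to\infty$ and $T\to\infty$ with $T\le\exp\sqrt Q$, then $\bar A_T\to m_0$ in probability.*

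PROOF. Take $z_0$ and $m_0$ from Proposition 2 for the type $z$. Let $\theta=\theta_1-(2^{-k},9^{-k})$ with $k$ large. Then $Q=18^k$ and $\varepsilon/\varepsilon'=(9/2)^k$. Since $9/2>\sqrt{18}$, condition (7) holds eventually, and the second assertion follows.

For large $k$ the point $z_0$ belongs to the lattice $\Lambda$ of $\theta$. By (ii) the finite chain on $K\cap\Lambda$ has one closed class. Its stationary distribution is unique, hence invariant under $A\mapsto-A$, and so has mean zero. This proves the first assertion.

The chain has only $O(Q)$ states, so expected hitting times within its closed class are at most $\exp O(Q)$. Thus a double exponential in the number of digits is the correct order of magnitude for this family.

**6. Deterministic rules.** Chatziafratis, Roughgarden and Wang [4] showed that online gradient descent, cycling through finite data, can carry out polynomial-space computations. Storing unbounded information in a bounded real register is familiar from the theory of recurrent networks [17]. We show that the fixed increments of (1) suffice for such storage.

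THEOREM 3. *Fix the cyclic or the greedy rule, and let $A_1=0$. There is a finite list $F$ with coordinates in $\mathbb Q(\sqrt2)$ for which one coordinate of $\bar A_T$ has both $1$ and $-1$ as limit points. No algorithm decides, for lists over $\mathbb Q(\sqrt2)$ of arbitrary dimension, whether $\bar A_T$ converges. The same is true of the question whether $A_t$ is eventually periodic.*

PROOF. By a *loop* we mean a finite list of instructions

$$\text{if } \ell_j\cdot R\le0,\ \text{ replace } R \text{ by } R+v_j,$$

executed cyclically on a vector $R$ of registers. We first show that (1) can execute any loop in which $R$ stays bounded. Below, $L$ is a large integer and $O(1)$ is independent of $L$.

*Cyclic rule.* For instruction $j$ adjoin orthonormal vectors $f_j,g_j$, in whose directions $A$ has the resting coordinates $-L/4$ and $-L^2/4$. Place in the list, in this order,

$$\ell_j+Lf_j-g_j,\qquad \tfrac12L^2g_j,\qquad v_j-\ell_j-Lf_j+g_j,\qquad -\tfrac12L^2g_j .$$

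The product of $A$ with the first vector is $\ell_j\cdot R$. Put $\sigma=1$ if this vector is added and $\sigma=0$ if not. The second vector is always added. The product with the third is then $\frac12L^2-\sigma L^2+O(1)$, so it is added exactly when $\sigma=1$. The fourth is always added. The resting coordinates are restored, and $R$ has become $R+\sigma v_j$.

*Greedy rule.* Adjoin orthonormal vectors $f_j,g_j,h_j$, with $j$ read cyclically. Place in the list

$$\ell_j+L(g_j-f_j),\qquad L(h_j-f_j),\qquad v_j-\ell_j+L(f_{j+1}-g_j),\qquad L(f_{j+1}-h_j).$$

At $A=R+Lf_j$, the first two have products $\ell_j\cdot R-L^2$ and $-L^2$, while all other products are at least $-O(1)$. Thus the first is chosen exactly when $\ell_j\cdot R\le0$. Likewise the first is necessarily followed by the third, and the second by the fourth. This executes instruction $j$.

In either case, let $A^*$ be the required initial vector. Adjoin one more coordinate and put $(A^*,M)$ at the head of the list. It is added at the origin, and for a large integer $M$ it is never added again.

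Next, a bounded loop can simulate a counter machine [15]. We may assume that no machine instruction jumps to itself. Use a register with the constant value $1$, and an indicator register $s$ for each control state. Represent a counter of value $k$ by the fractional part $u$ of $k\tau$, where $\tau=\sqrt2-1$. Then $u=0$ exactly when $k=0$.

An increment tests $1-s\le0$, adds $\tau$ to $u$, and transfers the indicator. A test-and-decrement first tests $u+1-s\le0$, which holds exactly when $s=1$ and $u=0$, and on success transfers the indicator to the zero branch. It then tests $1-s\le0$, and on success adds $1-\tau$ to $u$ and transfers the indicator to the other branch. Each operation is followed by the instruction "if $1-u\le0$, subtract $1$ from $u$."

We also allow a flag register with values $\pm1$, which the machine may reverse but never tests. All registers of the loop remain in $[-1,2]$, so $L$ and $M$ can be computed. Each machine step takes a bounded, positive number of steps of (1).

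Given any machine $\mathcal M$, construct another that works in phases. In phase $k$ its flag is $(-1)^k$. It simulates $k$ steps of $\mathcal M$, and halts if $\mathcal M$ has halted. Otherwise it idles until the phase has lasted at least $k$ times as long as all earlier phases together.

If $\mathcal M$ halts, $A_t$ is eventually periodic and $\bar A_T$ converges. If not, the flag coordinate of $\bar A_T$ has the limit points $\pm1$. The undecidability of the halting problem completes the proof.

**7. Concluding remarks.** On the set $G$, the successive corrections in Theorem 1 are exactly the stochastic subgradient method, with unit step, for

$$|x|+|y|+|\alpha x+\beta y|,$$

one term being sampled at a time. Scaling gives every other constant step. Thus averaged constant-step stochastic subgradient descent can fail to converge on a convex, piecewise linear function of two variables with a unique minimum.

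The parameters constructed in Theorem 1 are of Liouville type. The set $G$ is residual, but we have not shown that it has positive measure. The examples for the random rule contain opposite pairs of vectors, and those of Theorem 3 rely on exact ties. We do not know whether, under the random rule, the averages converge for almost every $F$, or for every $F$ with algebraic coordinates.
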